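# The Smoothness Threshold for Efficient Estimation in Generalized Additive Models with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the generalized additive model with unknown link function, Lin, Pan, Lv and Zhang (2018) give efficient estimators of linear functionals under bounded second derivatives, an exponential family response and operator invertibility conditions. We determine how much smoothness efficiency requires. Let the components and the link have Hölder exponents $\alpha,\beta\in(1,2]$. We assume a covariate density bounded above and below, a link with positive slope, two nonconstant components, and an additive index that has a density. The errors are subexponential, with an unknown conditional variance lying between known positive bounds. If $\alpha(\beta-1)>1/2$, a single estimator is efficient for every linear functional with square integrable weights, provided the weight on the link is supported in the interior of the range of the index. If $\alpha(\beta-1)<1/2$ and $\alpha<2$, there is a cosine coefficient of a component for which no estimator is efficient at every law, even with uniform covariates and Gaussian errors. For a common exponent the threshold is $(1+\sqrt3)/2$.

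*Key words and phrases:* Generalized additive model; Unknown link; Bias correction; Minimal smoothness; Semiparametric efficiency.

## 1 Introduction

Generalized additive models describe nonlinear covariate effects while retaining one-dimensional rates of estimation; see Stone (1986), Hastie and Tibshirani (1990) and Yu *et al.* (2008). A wrong link biases the fitted components, which motivates the model

$$E(Y|\mathbf X)=\mu(\mathbf X)=m(U),\qquad U=g_1(X_1)+\cdots+g_d(X_d). \tag{1.1}$$

Here $d\ge2$ is fixed, $\mathbf X\in[0,1]^d$, and $m,g_1,\dots,g_d$ are all unknown.

Horowitz (2001) constructed kernel estimators for (1.1). Horowitz and Mammen (2007) obtained optimal $L_2$ rates with at least two derivatives, and Horowitz and Mammen (2011) obtained pointwise oracle estimators of the components. The closest work to ours is Theorem 3 of Lin *et al.* (2018), which concerns the functionals

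$$\tau(\mathbf g,m)=\sum_{j=1}^d\int\psi_jg_j+\int\psi_0m. \tag{1.2}$$

It gives asymptotic normality of a backfitting estimator for continuously differentiable weights, and efficiency when the response follows an exponential family. It assumes bounded second derivatives, a known variance function, a unique root of the population score, and bounded inverses of certain operators. Efficiency results for single-index models, such as Kuchibhotla and Patra (2020) and Xu *et al.* (2026), concern a finite-dimensional index.

We improve that theorem under the primitive conditions (A1)–(A4) of Section 3, which are the assumptions summarized in the abstract. First, we prove the invertibility that is needed and derive the efficiency bound with no parametric model for the response. Second, we construct an estimator that attains the bound for $g_j\in C^\alpha$ and $m\in C^\beta$, with $\alpha,\beta\in(1,2]$, whenever

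$$\alpha(\beta-1)>1/2. \tag{1.3}$$

Third, we show that efficiency at every law is impossible when the inequality is strictly reversed and $\alpha<2$.

The main difficulty is that the derivative of the link error multiplies the error in the index. When $\alpha=\beta$, bounding this product by the two rates requires $\alpha>3/2$. To reach (1.3), we estimate the product at several resolutions and remove it by an iteration that uses independent data in each round.

The curve (1.3) is known from a different problem. Ibragimov *et al.* (1986) and Nemirovski (1990) found it for general known smooth functionals of a signal in white noise; see also Koltchinskii and Zhilova (2021). In (1.1) the nonlinearity is itself unknown, and our converse concerns a Fourier coefficient rather than a least favourable functional.

Several of our tools are borrowed. Truncating products of series estimators along a hyperbola is due to Kerkyacharian and Picard (1996) and Robins *et al.* (2017). Separate subsamples for different factors are used by Newey and Robins (2018). The converse combines moment matching (Lepski *et al.*, 1999), priors with infinitely many scales (Ritov and Bickel, 1990), and Cantor-type functions of the kind used in counterexamples to Sard's theorem (Grinberg, 1985).

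Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. Notation and proofs are in the Appendices.

## 2 Estimation procedure

We identify (1.1) by taking $m$ increasing and, as in Lin *et al.* (2018), requiring

$$Eg_j(X_j)=0\quad(1\le j\le d),\qquad \sum_jEg_j^2(X_j)=1. \tag{2.1}$$

Write $\varepsilon=Y-\mu(\mathbf X)$ and $\sigma^2(\mathbf X)=E(\varepsilon^2|\mathbf X)$. For $1<\alpha\le2$, $C^\alpha$ consists of the functions with an $(\alpha-1)$-Hölder derivative. For a tuple $a=(a_1,\dots,a_d)$, put $a(\mathbf x)=\sum_ja_j(x_j)$.

The procedure takes as inputs exponents satisfying (1.3) and an interval $[v_0,v_1]\subset(0,\infty)$ containing the values of $\sigma^2$. Set

$$s=\min(\alpha,\beta),\quad \rho=n^{-\alpha/(2\alpha+1)},\quad\kappa=\frac1{\log n},\quad 4\gamma=\min\Big\{\frac\alpha{2\alpha+1}-\frac1{2\beta},\,1-\frac1s\Big\}.$$

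Then $\gamma>0$ by (1.3). Choose powers of four

$$K_0\asymp n^{1/(2\alpha+1)},\qquad K\asymp n^{1/(2\alpha)+\gamma},\qquad M\asymp n^{1/(2\beta)+\gamma}.$$

Let $\Pi_k$ be the Lebesgue $L_2$ projection onto the functions that are affine on each of $k$ equal cells of the interval concerned. These functions need not be continuous, and their derivatives are taken within cells.

From the $n$ i.i.d. observations we set aside a fixed number of disjoint blocks of size $\lceil\kappa n\rceil$. A *fresh block* is one that has not yet been used. The remaining $n-o(n)$ observations form the *main sample*. If a step is undefined, the procedure returns zero; this has probability tending to zero.

### 2.1 Linearized least squares when a pilot is given

Let $(\hat{\mathbf g},\hat m,\hat\sigma^2)$ be a pilot estimator, and put

$$\hat U=\sum_j\hat g_j(X_j),\qquad \tilde Y=Y-\hat m(\hat U),\qquad J=[\min\hat U+\kappa,\ \max\hat U-\kappa],$$

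with the extrema taken over the cube. Divide $J$ into $M$ equal cells. Call a cell *light* if its preimage under $\hat U$ has Lebesgue measure at most $1/(\kappa M)$. Define

$$\Omega=\{\mathbf x:\hat U\in J,\text{ and either }\max_k|\hat g_k'(x_k)|\ge\kappa^2\text{ or }\hat U\text{ is in a light cell}\},\qquad w=1_\Omega/\hat\sigma^2 .$$

Let $\mathcal S$ consist of all $\xi=(a,b)$ with each $a_j$ in the range of $\Pi_K$ on $[0,1]$ and $b$ in the range of $\Pi_M$ on $J$. Put

$$\hat T\xi=\hat m'(\hat U)a(\mathbf X)+b(\hat U).$$

On a sample with empirical measure $\mathbb P_N$, let $\mathrm{Fit}(Z)$ minimize $\mathbb P_N\{w(Z-\hat T\xi)^2\}$ over $\xi\in\mathcal S$, subject to

$$\mathbb P_N(\hat g_j+a_j)=0\quad(1\le j\le d),\qquad\sum_j\mathbb P_N(\hat g_j^2+2\hat g_ja_j)=1. \tag{2.2}$$

### 2.2 Construction of the pilot

*Step 1.* Consider all pairs $(\mathbf g,m)$, with $m$ defined on $\mathbb R$, such that $m'\ge\kappa$ and such that $\|g_j\|_{C^\alpha}$, $|m(0)|$ and the $(\beta-1)$-Hölder norm of $m'$ are at most $\log n$. Take a smallest subset whose regression functions form an $n^{-s/(2s+1)}$-net of this class in the supremum norm. Minimize the residual sum of squares over this subset on a fresh block.

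On another fresh block, standardize the components to satisfy the sample version of (2.1), and reparametrize the link accordingly. This gives $(\hat{\mathbf g},\hat m)$. On a third, estimate $E(Y^2|\mathbf X)$ and $E(Y|\mathbf X)$ by averaging over $\lceil\sqrt n\rceil$ nearest neighbours. Let $\hat\sigma^2$ be the resulting variance estimate, truncated to $[v_0,v_1]$.

*Step 2.* Compute $(\tilde a,\tilde b)=\mathrm{Fit}(\tilde Y)$ on a fresh block. For each $j$ and each of the $K_0$ equal cells $D$ of $[0,1]$, let

$$A_{jD}=\{\mathbf x:x_j\in D,\ \hat U\in J,\ \max_{k\ne j}|\hat g_k'(x_k)|\ge\kappa^2\}.$$

Taking averages over another fresh block, define

$$Q_j(f)=\max_D\Big|\operatorname*{ave}_{\mathbf X_i\in A_{jD}}\Big[\tilde Y_i-\tilde b(\hat U_i)-\hat m'(\hat U_i)\Big\{(f-\hat g_j)(X_{ij})+\sum_{k\ne j}\tilde a_k(X_{ik})\Big\}\Big]\Big|.$$

Simultaneously for all $j$, replace $\hat g_j$ by a minimizer of $Q_j$ over $\|f\|_{C^\alpha}\le\log n$. Perform Step 2 four times. The pilot is then held fixed.

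### 2.3 Iterative bias correction

Put $\delta_j=g_j-\hat g_j$ and $\zeta=m-\hat m$. Taylor's formula gives

$$\tilde Y=\varepsilon+\hat T(\delta,\zeta)+\zeta'(\hat U)\delta(\mathbf X)+O(|\delta(\mathbf X)|^\beta). \tag{2.3}$$

Condition (1.3) makes the last term negligible. The iteration removes the product term.

Write $K=4^LK_0$. For $0\le l\le L$, set

$$K_l=4^lK_0,\qquad M_l=2^{-l}M,\qquad t_l=n^\gamma(K_l/n)^{1/2}.$$

For large $n$ all the $M_l$ are positive integers. Let $\Delta_0=\Pi_{K_0}$ and $\Delta_l=\Pi_{K_l}-\Pi_{K_{l-1}}$ for $l\ge1$. Write $[z]_t$ for $z$ truncated to $[-t,t]$.

Start from $b^{(0)}=0$. For $k=1,\dots,R=\lceil1/\gamma\rceil$:

- Let $a^{[k]}$ be the additive part of $\mathrm{Fit}(\tilde Y)$ on a fresh block, and define
$$\mathcal E_kb=\sum_{l=0}^L(\Pi_{M_l}b)'(\hat U)\sum_{j=1}^d\big[\Delta_la_j^{[k]}(X_j)\big]_{t_l}.$$
- On the main sample, compute $\xi^{(k)}=(a^{(k)},b^{(k)})=\mathrm{Fit}(\tilde Y-\mathcal E_kb^{(k-1)})$.

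The estimator of (1.2) is $\hat\tau=\tau(\hat{\mathbf g}+a^{(R)},\hat m+b^{(R)})$, with $b^{(R)}=0$ outside $J$. The fitted functions do not depend on the weights $\psi_j$.

## 3 Asymptotic properties

Let $I$ be the range of $U$ over the cube. We use four conditions.

(A1) The density of $\mathbf X$ is bounded away from zero and infinity on $[0,1]^d$.

(A2) For some $\alpha,\beta\in(1,2]$, each $g_j\in C^\alpha[0,1]$ and $m\in C^\beta(I)$. Moreover $m'>0$ on $I$, and at least two components are nonconstant.

(A3) $E(|Y|^k|\mathbf X)\le k!\,C^k$ for all $k\ge2$, and $\sigma^2$ is bounded away from zero.

(A4) $U$ has a Lebesgue density.

Condition (A1) and the last two requirements of (A2) are those used by Horowitz and Mammen (2007) to recover the components. Neither the covariate density nor $\sigma^2$ need be continuous, and the density in (A4) may be unbounded. Under (A1) and (A2), condition (A4) holds whenever some $g_j'$ vanishes only on a null set.

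Throughout, $\psi_0,\dots,\psi_d$ are fixed square integrable functions, and $\psi_0$ has compact support in the interior of $I$. Let $\mathcal H$ be the space of all $\eta=(a,b)$ such that $a_j(X_j)$ and $b(U)$ are square integrable and

$$Ea_j(X_j)=0\quad(1\le j\le d),\qquad\sum_jE(g_ja_j)(X_j)=0.$$

Put $T\eta=m'(U)a(\mathbf X)+b(U)$. Finally, let

$$\chi(\mathbf X)=\sum_{j=1}^dA_jg_j(X_j)+\frac{A_0}2\Big\{\sum_{j=1}^dg_j^2(X_j)-1\Big\},$$

where $A_j=\int\psi_0m'-\int\psi_j$ for $j\ge1$, and $A_0=\int u\psi_0(u)m'(u)\,du-\sum_{j\ge1}\int\psi_jg_j$.

**Theorem 1** *Under (A1)–(A3), there is a constant $C$ such that*

$$\sum_j\|a_j\|_2+\|b(U)\|_{L_2(P)}\le C\|T(a,b)\|_{L_2(P)},\qquad(a,b)\in\mathcal H. \tag{3.1}$$

*There is a unique $h\in T\mathcal H$ satisfying*

$$E(h\,T\eta/\sigma^2)=\tau(\eta)\qquad\text{for all }\eta\in\mathcal H. \tag{3.2}$$

*The efficient influence function of $\tau$ is*

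$$\Phi=h(\mathbf X)\varepsilon/\sigma^2(\mathbf X)+\chi(\mathbf X),$$

*both when the conditional law of $Y$ is otherwise unrestricted and when it belongs to a given natural exponential family.*

The term $\chi$ arises because (2.1) involves the unknown covariate distribution. It has no counterpart in the variance formula of Lin *et al.* (2018).

An estimator $\tau_n$ is *efficient at $P$* if

$$\sqrt n\{\tau_n-\tau(\mathbf g,m)\}=n^{-1/2}\sum_{i=1}^n\Phi(\mathbf X_i,Y_i)+o_P(1). \tag{3.3}$$

This is equivalent to being regular with the optimal limit $N(0,E\Phi^2)$; see Bickel *et al.* (1993) and van der Vaart (1998, Lemma 25.23).

**Theorem 2** *Suppose that (A1)–(A4) hold, $v_0\le\sigma^2\le v_1$, and $\alpha(\beta-1)>1/2$. Then $\hat\tau$ is efficient. In particular,*

$$\sqrt n\{\hat\tau-\tau(\mathbf g,m)\}\ \to\ N\big(0,\ E(h^2/\sigma^2)+E\chi^2\big)\quad\text{in distribution}.$$

Thus, if $\beta\ge3/2$, any $\alpha>1$ suffices. The next theorem shows that (1.3) is not a limitation of our estimator.

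**Theorem 3** *Let $1<\alpha<2$, $\beta>1$ and $\alpha(\beta-1)<1/2$. There is a family of laws satisfying (A1)–(A4), with uniform covariates, independent standard normal errors and uniformly bounded Hölder norms, that has the following property. For some $j$ and some integer $l\ge1$, no sequence of estimators of $\int_0^1g_j(x)\cos(\pi lx)\,dx$ is efficient at every law in the family.*

Theorem 3 does not require the estimator to converge uniformly, so it is a converse to the pointwise statement of Theorem 2. Solving $s(s-1)=1/2$ gives the following corollary.

**Corollary 1** *Consider the laws satisfying (A1)–(A4) with $\alpha=\beta=s$ and $v_0\le\sigma^2\le v_1$, where $v_0<1<v_1$. Efficient estimation of all the functionals above, at every such law, is possible if $s>(1+\sqrt3)/2$ and impossible if $s<(1+\sqrt3)/2$.*

## 4 Discussion

For $\alpha,\beta\in(1,2)$, Theorems 2 and 3 decide the existence of efficient estimators under our conditions, except on the curve $\alpha(\beta-1)=1/2$. That boundary case remains open.

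Theorem 3 does not exclude inefficient $\sqrt n$-consistent estimators. Its components have derivatives that vanish on sets of positive measure, so the threshold may be lower in classes that forbid this.

Our estimator differs from the backfitting estimator of Lin *et al.* (2018), and we make no claim about theirs. It is a theoretical construction. Step 1 searches a very large net, and we have not studied its finite-sample performance.

## Appendix A: Notations

The positive constants $c,C$ do not depend on $n$. We write $A\lesssim B$ if $A=O_P(n^cB)$ for every $c>0$, uniformly in the arguments concerned. Powers of $\log n$ are therefore absorbed. Inequalities involving estimators are asserted on events of probability tending to one.

We label the components so that $g_1$ and $g_2$ are nonconstant, and we extend $m$ to $\mathbb R$ by its tangent lines at the ends of $I$. The norm $\|\cdot\|_2$ refers to Lebesgue measure. With the pilot held fixed in expectations, put

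$$\|\xi\|^2=\sum_j\|a_j\|_2^2+\|b\|_2^2,\qquad\|Z\|_w^2=E(wZ^2),\qquad\|Z\|_N^2=\mathbb P_N(wZ^2).$$

Let $\Lambda\xi=(Ea_1,\dots,Ea_d,\sum_jE\hat g_ja_j)$, let $\Lambda_N$ be its empirical version, and let $\mathcal S_0=\{\xi\in\mathcal S:\Lambda_N\xi=0\}$.

The tuning parameters satisfy

$$M\rho\le Cn^{-3\gamma},\qquad K+M\le Cn^{1/2-\gamma},\qquad K^{-\alpha}+M^{-\beta}+M^{1-\beta}\rho+\rho^\beta\le Cn^{-1/2-\gamma}. \tag{A.1}$$

For $1<t\le2$, we use the elementary projection bounds

$$\|f-\Pi_kf\|_\infty+k^{-1}\|f'-(\Pi_kf)'\|_\infty\le Ck^{-t}\|f\|_{C^t},\qquad\|(\Pi_kf)'\|_\infty\le\|f'\|_\infty,$$

$$\|(\Pi_kf)'\|_2\le Ck\|f\|_2,\qquad\|\Pi_kf\|_\infty\le C\min(\|f\|_\infty,k^{1/2}\|f\|_2).$$

On an interval of length bounded above and below, if $\|f\|_{C^t}\lesssim1$, the standard interpolation inequalities give

$$\|f\|_\infty\lesssim\|f\|_2^{2t/(2t+1)},\qquad\|f'\|_\infty\lesssim\|f\|_\infty^{1-1/t}. \tag{A.2}$$

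Replacing $g_j$ by $(g_j-c_j)/S$ and $m(u)$ by $m(Su+\sum_jc_j)$ preserves $\mu$. It changes $\tau$ by

$$\sum_{j=1}^dA_jc_j+A_0(S-1)+o\Big(\sum_j|c_j|+|S-1|\Big). \tag{A.3}$$

Finally, set $\rho_s=n^{-s/(2s+1)}$ and $\vartheta=\rho_s^{(2\beta-2)/(2\beta+1)}$. Under (1.3) we have $\beta>5/4$, and

$$\vartheta\le n^{-1/21},\qquad\vartheta^2\rho\le n^{-1/2-c}\quad\text{for some }c>0. \tag{A.4}$$

The first bound follows from $\rho_s\le n^{-1/3}$. For the second, write $u(t)=t/(2t+1)$. We need $4u(s)(\beta-1)(4\alpha+2)>2\beta+1$. Since (1.3) gives $(\beta-1)(4\alpha+2)>2\beta$, it suffices to check that $8u(s)u(\beta)\ge1$.

- If $s=\beta$, use $8u(5/4)^2>1$.
- If $\beta\ge3/2$, use $u(s)>1/3$ and $u(\beta)\ge3/8$.
- Otherwise $s=\alpha$ and $\beta<3/2$. Then $u(\alpha)>1/(2\beta)$ gives $8u(s)u(\beta)>4/(2\beta+1)>1$.

## Appendix B: Proofs of Theorems

We begin with four lemmas. For $k=1,2$, fix a nondegenerate compact interval $B_k$ on which $g_k'\ne0$ and whose image lies in the interior of the range of $g_k$. Put

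$$\Gamma=\{\mathbf x:x_1\in B_1\text{ or }x_2\in B_2\}.$$

The first lemma is an $L_2$ stability result for Pexider's equation. It plays the role of the passage from $\mu$ to the components in Horowitz and Mammen (2007, Theorem 3.2), but needs no smoothness of $a$ or $b$.

**Lemma 1** *Under (A2), the following holds, with one constant $C$, for all $\hat{\mathbf g}$ in a $C^1$ neighbourhood of $\mathbf g$. If $a_j\in L_2[0,1]$ and $b$ is locally integrable in the interior of the range of $\hat U$, then there are numbers $\lambda,c_1,\dots,c_d$ with*

$$\sum_j\|a_j-\lambda\hat g_j-c_j\|_2\le C\|a+b(\hat U)\|_{L_2(\Gamma)}.$$

*Proof.* A $C$-Lipschitz function $f$ on an interval satisfies $|A|\le C|f^{-1}(A)|$ for Borel subsets $A$ of its range. By the Radon–Nikodym theorem, there is a weight $0\le\omega\le C$ such that $f$ maps $\omega(x)dx$ to Lebesgue measure on the range. Let $\omega_k$ and $\omega_k^B$ be such weights for $\hat g_k$ on $[0,1]$ and on $B_k$, the latter extended by zero.

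Put $F=a+b(\hat U)$ and $e=\|F\|_{L_2(\Gamma)}$, which we may assume finite. Choose $z_k$ and $\ell>0$ such that $[z_k-4\ell,z_k+4\ell]\subset\hat g_k(B_k)$ throughout the neighbourhood. Let $\varphi$ be a smooth probability density supported in $[-\ell,\ell]$, and define

$$\bar b(v)=\iint b(v+p+q)\varphi(p)\varphi(q)\,dp\,dq,\qquad V_k=z_k+\operatorname{range}(\hat U-\hat g_k).$$

Take $v=z_2+\sum_{j\ne2}\hat g_j(x_j^*)\in V_2$. Choose $p_0$ within $\ell$ of $\hat g_1(x_1^*)$ such that $[p_0-\ell,p_0+\ell]$ lies in the range of $\hat g_1$. Let $(x_3,\dots,x_d)$ vary in a cube $Q$ of fixed side on which $W=\sum_{j\ge3}\hat g_j$ stays within $\ell$ of $W(\mathbf x^*)$. The cube is omitted if $d=2$. Then $q_0=v-p_0-W$ is within $2\ell$ of $z_2$. Integrate $F$ against

$$\varphi'(\hat g_1(x_1)-p_0)\,\omega_1(x_1)\;\varphi'(\hat g_2(x_2)-q_0)\,\omega_2^B(x_2)\;1_Q/|Q|.$$

This weight is bounded and supported in $\Gamma$. It integrates to zero in $x_1$ and also in $x_2$, so it annihilates every $a_j$. What remains is

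$$\iint b(v+p+q)\varphi'(p)\varphi'(q)\,dp\,dq=\bar b''(v).$$

Hence $|\bar b''|\le Ce$ on $V_2$, and likewise on $V_1$. These intervals intersect, since both contain $z_1+z_2+W(\mathbf x^*)$. On their union, $\bar b$ is therefore within $Ce$ of an affine function, whose slope we call $-\lambda$.

Now fix $j$ and take $k\in\{1,2\}\setminus\{j\}$. Let the remaining coordinates vary in a cube $Q$ of fixed side on which $W=\sum_{i\ne j,k}\hat g_i$ is within $\ell$ of one of its values $W^*$. Average $F$ over $\mathbf x_{-j}$ with the bounded probability density

$$(\varphi*\varphi)(\hat g_k(x_k)+W-z_k-W^*)\,\omega_k^B(x_k)\,1_Q/|Q|.$$

The result is $a_j(x_j)+\bar b(\hat g_j(x_j)+z_k+W^*)$ plus a constant, and its $L_2$ norm is at most $Ce$. The argument of $\bar b$ lies in $V_k$, which proves the lemma. ∎

**Lemma 2** *Let $\hat{\mathbf g}$ lie in the same neighbourhood.*

*(a) Let $t>0$ and $0\le\kappa'\le ct$. The image under $\hat U$ of Lebesgue measure on $\{|\hat g_1'|\ge\kappa'\}$ dominates $ct^{d-1}du$ on the points of the range at distance at least $t$ from its ends.*

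*(b) If $\|\hat g_k\|_{C^\alpha}\lesssim1$, the image under $\hat g_k$ of Lebesgue measure on $\{|\hat g_k'|\ge\kappa^2\}$ has density $\lesssim1$.*

*Proof.* (a) Write $u=\hat U(\mathbf x^*)$, with all the $\hat g_j(x_j^*)$ at the same relative position in their ranges. The first two values are then at distance at least $c't$ from the ends of their ranges. Restrict $x_3,\dots,x_d$ to a cube at $\mathbf x^*$ whose side is a small multiple of $t$.

The image of $\{|\hat g_1'|<\kappa'\}$ under $\hat g_1$ has measure at most $\kappa'$. By the Lipschitz bound at the start of the preceding proof, convolving in the first two coordinates gives a density at $u$ of at least $C^{-2}(c't/2-\kappa')$. Integration over the cube proves (a).

(b) By Rolle's theorem and Hölder continuity of $\hat g_k'$, two points of the set with the same image are at least $(\kappa^2/\|\hat g_k\|_{C^\alpha})^{1/(\alpha-1)}$ apart. Each value thus has $\lesssim1$ preimages, and each contributes at most $\kappa^{-2}$ to the density. ∎

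Lemmas 3 and 4 assume the conditions of Theorem 2. Let $I_\kappa$ be $I$ shortened by $\kappa/2$ at each end. Say that a pilot *has error* $\varrho\le n^{-2/9}$ if

$$\|\hat g_j\|_{C^\alpha}+\|\hat m\|_{C^\beta(I)}\lesssim1,\qquad\|\delta_j\|_\infty\lesssim\varrho,\qquad\sup_{I_\kappa}|\zeta'|\lesssim\vartheta. \tag{B.1}$$

Then $\hat{\mathbf g}\to\mathbf g$ in $C^1$ by (A.2). Consequently $J\subset I_\kappa$, $\Gamma\subset\Omega$, and $c\le\hat m'\le C$ on $J$.

**Lemma 3** *Let the pilot have error $\varrho$, and compute $\mathrm{Fit}$ on an independent sample of size $N\ge\kappa n$.*

*(a) On $\mathcal S$, $\|a(\mathbf X)\|_N+\|b(\hat U)\|_N\lesssim\|\xi\|$.*

*(b) Uniformly on $\mathcal S_0$,*

$$\|\hat T\xi\|_N=(1+o_P(1))\|\hat T\xi\|_w,\qquad|\Lambda\xi|=o_P(1)\|\hat T\xi\|_N,\qquad\|\xi\|\lesssim\|\hat T\xi\|_N.$$

*For each fixed compact interval $J'$ in the interior of $I$, we also have $\sum_j\|a_j\|_2+\|b\|_{L_2(J')}\le C_{J'}\|\hat T\xi\|_N$.*

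*(c) Let $\mathcal LZ$ minimize $\|Z-\hat T\xi\|_N$ over $\mathcal S_0$. Then $\|\mathcal LZ\|\lesssim\|Z\|_N$, and $\mathrm{Fit}(Z)=\xi^*+\mathcal L(Z-\hat T\xi^*)$ for any $\xi^*\in\mathcal S$ satisfying (2.2). Moreover,*

$$|\lambda(\mathcal L\varepsilon)|\lesssim n^{-1/2}\|\lambda\|$$

*simultaneously for polynomially many linear functionals $\lambda$ on $\mathcal S$. These may depend on all covariates and on the responses outside this sample.*

*(d) $\mathrm{Fit}(\tilde Y)=(\Pi_K\delta,\Pi_M\zeta)+\mathcal L\varepsilon+e$, where $\|e\|\lesssim\vartheta\varrho+\varrho^\beta+n^{-1/2}$.*

*Proof.* By the definition of $\Omega$ and Lemma 2(b), each cell of $J$ satisfies $P(\mathbf X\in\Omega,\ \hat U\in\text{cell})\lesssim1/M$. This gives (a) with $\|\cdot\|_w$ in place of $\|\cdot\|_N$.

Apply Lemma 1 to $(a,b/\hat m')$. Since $E\hat g_j\to0$ and $\sum_jE\hat g_j^2\to1$, the numbers $\lambda,c_j$ in that lemma are bounded by $C(\|\hat T\xi\|_w+|\Lambda\xi|)$. Hence

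$$\sum_j\|a_j\|_2+\|b(\hat U)\|_w\le C(\|\hat T\xi\|_w+|\Lambda\xi|).$$

By Lemma 2(a), the right side also bounds $\|b\|_{L_2(J')}$ up to a constant, and $\|b\|_{L_2(J)}$ up to a power of $\log n$.

Take the orthonormal cellwise Legendre basis of $\mathcal S$. At any point, the squares of the basis functions sum to at most $C(K+M)$. By Chebyshev's inequality, the empirical and population Gram matrices of $\hat T\xi$, of $a(\mathbf X)$ and of $b(\hat U)$ differ in Frobenius norm by $\lesssim(K+M)n^{-1/2}\lesssim n^{-\gamma}$. The same bound holds for $\Lambda_N-\Lambda$. This proves (a) and (b).

The first two statements of (c) follow because $\hat T\mathcal L$ is an orthogonal projection. Further, $\lambda(\mathcal L\varepsilon)=\sum_ic_i\varepsilon_i$ with $\sum_ic_i^2\lesssim\|\lambda\|^2/n$. Conditional on all covariates and the other responses, Bernstein's inequality and a union bound complete (c).

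For (d), the element $(\Pi_K\delta,\Pi_M\zeta)$ violates (2.2) by $\lesssim n^{-1/2}+\varrho^2$. Repair this by adding constants to the $a_j$ and a multiple of $\Pi_K\hat{\mathbf g}$ to $a$. The matrix of $\Lambda_N$ on these $d+1$ directions tends to the identity, so the repair has the same order in supremum norm. Now use (c), (2.3), (A.1) and (B.1). ∎

**Lemma 4** *The final pilot has error $\rho$, and $\hat\sigma^2\to\sigma^2$ in $L_2(P)$ in probability.*

*Proof.* Nearest neighbour regression is $L_2$-consistent for square integrable responses when the number of neighbours tends to infinity and is a vanishing fraction of the sample (Stone, 1977). This gives the claim about $\hat\sigma^2$.

The net in Step 1 has log-cardinality $\lesssim\rho_s^{-1/s}=n\rho_s^2$, by the entropy bound for Hölder balls. For a candidate at $L_2(P)$ distance $t$ from $\mu$, the excess squared loss has mean $t^2$. It satisfies Bernstein's condition with variance factor $\lesssim t^2$ and scale $\lesssim1$. Its empirical deviation is thus $\lesssim t\rho_s+\rho_s^2$, uniformly over the net. The minimizer $\bar\mu=\bar m(\bar U)$ therefore satisfies $\|\bar\mu-\mu\|_2\lesssim\rho_s$.

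Apply Lemma 1 at the true $\mathbf g$, with $a=\bar{\mathbf g}$ and $b=-\bar m^{-1}\circ m$. It yields $\|\bar g_j-\lambda g_j-c_j\|_2\lesssim\rho_s$, with $|\lambda|\le C/\kappa$. Since $0<\bar m'\le1/\kappa$,

$$\operatorname{Cov}(\bar U,\bar\mu)\ge\kappa\operatorname{Var}(\bar\mu)\ge c\kappa.$$

The left side differs from $\lambda\operatorname{Cov}(U,\mu)$ by $\lesssim\rho_s$, so $\lambda\ge c\kappa$. After standardization, the Hölder norms are therefore $\lesssim1$ and $\|\delta_j\|_2\lesssim\rho_s$. It follows that $\|\zeta(U)\|_{L_2(P)}\lesssim\rho_s$, and Lemma 2(a) gives $\|\zeta\|_{L_2(I_\kappa)}\lesssim\rho_s$. By (A.2), the pilot from Step 1 has error $n^{-2/9}$.

Consider a round of Step 2 starting from error $\varrho$. The set $A_{jD}$ contains $\{x_j\in D,\ x_k\in B_k\}$ for $k\in\{1,2\}\setminus\{j\}$. Each such set therefore holds at least $c\kappa n/K_0$ observations, and the averages of the errors over them are $\lesssim\rho$.

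Given $\mathbf X\in A_{jD}$, each cell of $\hat U$ has probability $\lesssim1/M$, by Lemma 2(b). Each of the $K$ cells of $X_k$, $k\ne j$, has probability $\lesssim1/K$. Since $n/K_0\ge cn^{2/3}$, Bernstein's inequality gives the same bounds for all the sample frequencies. Thus the functionals

$$\xi\mapsto\operatorname*{ave}_{A_{jD}}\Big\{b(\hat U)+\hat m'(\hat U)\sum_{k\ne j}a_k(X_k)\Big\}$$

have norm $\lesssim1$. Equation (2.3) and Lemma 3(c,d) now give

$$Q_j(g_j)\lesssim\rho+\vartheta\varrho+\varrho^\beta\lesssim\rho+n^{-1/21}\varrho.$$

Let $f$ be the minimizer of $Q_j$, and put $t=\|f-g_j\|_\infty$. By (A.2), the oscillation of $f-g_j$ on any cell $D$ is $\lesssim t^{1-1/\alpha}/K_0$. Hence either $t\lesssim K_0^{-\alpha}\asymp\rho$, or on some cell $f-g_j$ has constant sign and modulus at least $t/2$. In the latter case,

$$ct\le Q_j(f)+Q_j(g_j)\le2Q_j(g_j).$$

The new error is thus $\lesssim\rho+n^{-1/21}\varrho$. Four rounds suffice, because $2/9+4/21>2/5\ge\alpha/(2\alpha+1)$. ∎

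### Proof of Theorem 1

For $(a,b)\in\mathcal H$, Lemma 2(a) shows that $b$ is locally square integrable in the interior of $I$. Apply Lemma 1 at $\mathbf g$ to $(a,b/m')$. The constraints defining $\mathcal H$ bound $\lambda$ and the $c_j$ by $C\|T(a,b)\|_{L_2(P)}$, and (3.1) follows. Thus $T$ is injective with closed range. By Lemma 2(a), $\tau$ is continuous on $\mathcal H$. The Riesz theorem gives (3.2).

Call $\eta=(a,b)\in\mathcal H$ *smooth* if each $a_j\in C^\alpha$ and $b$ is a polynomial. Such elements are dense. Fix one, together with a bounded centred function $\varphi(\mathbf X)$. Put

$$\varepsilon_A=\varepsilon1(|\varepsilon|\le A),\qquad e_A=\frac{\varepsilon_A-E(\varepsilon_A|\mathbf X)}{E(\varepsilon\varepsilon_A|\mathbf X)}.$$

By (A3), $e_A$ is bounded for large $A$, and $e_A\to\varepsilon/\sigma^2$ in $L_2$ as $A\to\infty$. Also $E(e_A|\mathbf X)=0$ and $E(\varepsilon e_A|\mathbf X)=1$.

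With $\mu_t=(m+tb)(U+ta(\mathbf X))$, the laws

$$dP_t=(1+t\varphi)\{1+(\mu_t-\mu)e_A\}\,dP$$

have regression function $\mu_t$ and satisfy (A1)–(A3) for small $t$. Their score at $t=0$ is $S=\varphi+e_AT\eta$. By (A.3) and the constraints on $\eta$, the derivative of $\tau$ along this path is

$$\tau(\eta)+E(\chi\varphi)=E(\Phi S).$$

So $\Phi$ is a gradient, and it lies in the closure of these scores. It is therefore the efficient influence function. In a natural exponential family, the path with mean $\mu_t$ has score $\varphi+\varepsilon T\eta/\sigma^2$, and the same argument applies. ∎

### Proof of Theorem 2

Here $\mathbb P_N$ and $\mathcal L$ refer to the main sample. Let $(\mathbf g^N,m^N)$ be the reparametrization of the true functions that satisfies (2.1) under $\mathbb P_N$. By (A.3),

$$\tau(\mathbf g^N,m^N)-\tau(\mathbf g,m)=\mathbb P_N\chi+o_P(n^{-1/2}).$$

Since $N/n\to1$, it suffices to prove:

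(i) $\hat\tau-\tau(\mathbf g^N,m^N)=\tau(\mathcal L\varepsilon)+o_P(n^{-1/2})$;

(ii) $\tau(\mathcal L\varepsilon)=\mathbb P_N(h\varepsilon/\sigma^2)+o_P(n^{-1/2})$.

**Proof of (i).** Redefine $\delta=\mathbf g^N-\hat{\mathbf g}$ and $\zeta=m^N-\hat m$. This changes $\delta$ by $O_P(n^{-1/2})$, and $\zeta'$ by $O_P(n^{-(\beta-1)/2})\lesssim\vartheta$. Hence (B.1) still holds with $\varrho=\rho$. The redefinition uses no responses.

The element $(\Pi_K\delta,\Pi_M\zeta)$ now violates (2.2) by only $\lesssim K^{-\alpha}+\rho^2$. Repair it as in Lemma 3(d), obtaining $\xi^*=(a^*,b^*)$ with $b^*=\Pi_M\zeta$. Then $\|\xi^*-(\delta,\zeta)\|_\infty\lesssim n^{-1/2-\gamma}$.

Define

$$\mathcal Eb=\sum_{l=0}^L(\Pi_{M_l}b)'(\hat U)\,(\Delta_l\delta)(\mathbf X).$$

We have $\|\Delta_l\delta_j\|_\infty\lesssim4^{-l\alpha}\rho$ for all $l$, the case $l=0$ being Lemma 4. On $\Omega$, therefore,

$$|\zeta'(\hat U)\delta(\mathbf X)-\mathcal Eb^*|\lesssim\sum_lM_l^{1-\beta}4^{-l\alpha}\rho+K^{-\alpha}\lesssim M^{1-\beta}\rho+K^{-\alpha}.$$

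By (2.3) and (A.1),

$$\tilde Y=\hat T\xi^*+\mathcal Eb^*+\varepsilon+r,\qquad\sup_\Omega|r|\lesssim n^{-1/2-\gamma}. \tag{B.2}$$

We need two properties of $\mathcal E_k$. First, the truncation and Lemma 3(a,c) give

$$\|\mathcal L\mathcal E_kb\|\lesssim\sum_lt_lM_l\|b\|_2\lesssim n^\gamma M\rho\|b\|_2\lesssim n^{-2\gamma}\|b\|_2. \tag{B.3}$$

Second, Lemma 3(d) gives $a^{[k]}=\Pi_K\delta+z^{[k]}+e^{[k]}$. Here $z^{[k]}$ is the additive part of the noise term of block $k$, and $\|e^{[k]}\|\lesssim\vartheta\rho+n^{-1/2}$.

Evaluation of $\Delta_la_j$ at a point is a functional of norm at most $CK_l^{1/2}$. Applying Lemma 3(c) at the endpoints of all cells yields

$$\|\Delta_l(\delta_j+z_j^{[k]})\|_\infty\lesssim(K_l/n)^{1/2}.$$

These norms are therefore at most $t_l$ with probability tending to one. Truncation is a contraction, so

$$\big|[\Delta_la_j^{[k]}]_{t_l}-\Delta_l(\delta_j+z_j^{[k]})\big|\le|\Delta_le_j^{[k]}|.$$

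Since $\|(\Pi_{M_l}\zeta)'\|_\infty\lesssim\vartheta$, we obtain

$$(\mathcal E-\mathcal E_k)b^*=-\sum_l(\Pi_{M_l}\zeta)'(\hat U)(\Delta_lz^{[k]})(\mathbf X)+r_k,\qquad\|r_k\|_N\lesssim\vartheta^2\rho+\vartheta n^{-1/2}. \tag{B.4}$$

By (B.2), the iterates satisfy

$$\xi^{(k)}-\xi^*=\mathcal L\{\varepsilon+r+(\mathcal E-\mathcal E_k)b^*\}-\mathcal L\mathcal E_k(b^{(k-1)}-b^*).$$

Define functionals on $\mathcal S$ backwards, by $\lambda_R=\tau$ and $\lambda_{k-1}(a,b)=-\lambda_k(\mathcal L\mathcal E_kb)$. Then

$$\tau(\xi^{(R)}-\xi^*)=\sum_{k=1}^R\lambda_k\big(\mathcal L\{\varepsilon+r+(\mathcal E-\mathcal E_k)b^*\}\big)-\lambda_0(\xi^*).$$

By (B.3), $\|\lambda_k\|\lesssim n^{-2\gamma(R-k)}$. Apart from the pilot and the covariates, $\lambda_k$ depends only on blocks $k+1,\dots,R$. In particular it involves neither the responses of the main sample nor those of block $k$. We bound the terms in turn.

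- $|\lambda_0(\xi^*)|\lesssim n^{-2}$.
- $|\lambda_k(\mathcal L\varepsilon)|\lesssim n^{-1/2-2\gamma}$ for $k<R$, by Lemma 3(c).
- The terms in $r$ and $r_k$ are $o_P(n^{-1/2})$, by (B.2), (B.4) and (A.4).
- The sum in (B.4) contributes a linear functional of $z^{[k]}$. This functional has norm $\lesssim\vartheta$ and does not involve the responses of block $k$. By Lemma 3(c) on that block, the contribution is $\lesssim\vartheta n^{-1/2}$.

Only $\lambda_R(\mathcal L\varepsilon)$ remains, which proves (i).

**Proof of (ii).** Let $\xi_n=(a_n,b_n)\in\mathcal S_0$ solve $\langle\hat T\xi_n,\hat T\xi\rangle_N=\tau(\xi)$ for all $\xi\in\mathcal S_0$. Put $h_n=1_\Omega\hat T\xi_n$. Then

$$\tau(\mathcal L\varepsilon)=\mathbb P_N(h_n\varepsilon/\hat\sigma^2).$$

By Lemma 3(b), $\|\hat T\xi_n\|_N^2=\tau(\xi_n)\le C\|\hat T\xi_n\|_N$. Thus $h_n$, $a_n$ and $1_\Omega b_n(\hat U)$ are bounded in $L_2$, and $b_n$ is bounded in each $L_2(J')$.

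Let $G_n$ be the set of $\mathbf x\in\Omega$ for which $U$ and $\hat U$ lie in the same cell. At most $\kappa M$ cells are not light, and $M\|\hat U-U\|_\infty\to0$. Outside $G_n$, the index $U$ is therefore near an end of $I$, a cell that is not light, or a cell boundary. These locations form a set of Lebesgue measure $O(\kappa+M\|\hat U-U\|_\infty)$. By (A4), $P(G_n)\to1$.

For smooth $\eta\in\mathcal H$, projection and repair give $\eta_n\in\mathcal S_0$ with $\|\eta_n-\eta\|_\infty\to0$. Then $\hat T\eta_n-T\eta\to0$ uniformly on $\Omega$. Lemma 3(b), polarization and the consistency of $\hat\sigma^2$ imply

$$E(h_nT\eta/\sigma^2)\to\tau(\eta). \tag{B.5}$$

We claim that $h_n\to h$ in $L_2(P)$ in probability. It suffices to work along a subsequence on which the preceding bounds and convergences hold almost surely, for countably many $J'$ and a countable dense set of $\eta$. Fix a realization. Any subsequence has a further subsequence along which $a_n\rightharpoonup a$, $h_n\rightharpoonup h^\circ$, and $b_n\rightharpoonup b$ in every $L_2(J')$.

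Let $\varphi(\mathbf X)$ be bounded and vanish unless $U\in J'$ and $f_U(U)\le A$, where $f_U$ is the density of $U$. As $J'$ and $A$ vary, these functions are dense in $L_2(P_{\mathbf X})$. Weak convergence of $b_n$ gives $E\varphi b_n(U)\to E\varphi b(U)$. On $G_n$,

$$|b_n(\hat U)-b_n(U)|\le\|\hat U-U\|_\infty|b_n'(U)|,$$

and the integral of the right side against $|\varphi|$ is $\lesssim M\rho\to0$. Off $G_n$, both $\varphi1_\Omega b_n(\hat U)$ and $\varphi b_n(U)$ have vanishing integrals, by the Cauchy–Schwarz inequality. Hence

$$h^\circ=m'(U)a(\mathbf X)+b(U).$$

Since $\Lambda\xi_n\to0$, we have $(a,b)\in\mathcal H$. Then (B.5) identifies $h^\circ$ as $h$. Moreover,

$$E(h_n^2/\hat\sigma^2)=\tau(\xi_n)+o(1)\to\tau(a,b)=E(h^2/\sigma^2).$$

Expanding $E\{(h_n-h)^2/\hat\sigma^2\}$ proves the claim.

Finally, choose a smooth $\eta$ with $T\eta$ close to $h$, and apply Lemma 3(b) to $\xi_n-\eta_n$. Together with the law of large numbers, this gives

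$$\mathbb P_N(h_n/\hat\sigma^2-h/\sigma^2)^2\le C\|h-T\eta\|_{L_2(P)}^2+o_P(1).$$

The left side is therefore $o_P(1)$. The weights do not involve the responses of the main sample, so (ii) follows from the conditional Chebyshev inequality. ∎

### Proof of Theorem 3

The tuning parameters of Section 2 play no role here, and we reuse their symbols. Let $\mathbf X$ be uniform, let the errors be independent $N(0,1)$, and take $g_j=0$ for $j\ge3$. We describe the functions before the standardization (2.1), which affects neither $\mu$ nor $T\mathcal H$.

Choose $\alpha'\in(\alpha,2)$, $\beta'>\beta$, a number $\nu$ and an integer $H\ge2$ such that

$$2\beta'<\nu<2+1/\alpha',\qquad H(2+1/\alpha'-\nu)>1/\alpha'. \tag{B.6}$$

This is possible because $\alpha(\beta-1)<1/2$. Note that $2<\nu<3$.

**The prior.** Start from $[0,1]$. At level $i\ge1$, remove a central open gap of length $2^{-i}i^{-2}$ from each of the $2^{i-1}$ remaining intervals. The limit set $\mathcal C$ is nowhere dense and has measure $1-\pi^2/12>0$. Its points are coded by left–right digits $e_i\in\{0,1\}$, which are independent fair bits under normalized Lebesgue measure on $\mathcal C$.

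Define $G$ by $G(0)=0$, with $G'=0$ on $\mathcal C$ and with $G'$ a sine arch of integral $\frac23\,4^{-i}$ on each gap of level $i$. The Hölder constant of this arch is $O(4^{-i}2^{i\alpha}i^{2\alpha})$, so $G\in C^\alpha$. Summing over the gaps gives

$$G(x)=\sum_ie_i(x)4^{-i},\qquad x\in\mathcal C.$$

For a rapidly increasing sequence of integers $p_k$, set

$$r_k=4^{-p_k},\qquad q_k=\lfloor2p_k/\alpha'\rfloor,\qquad n_k=\lfloor r_k^{-\nu}\rfloor,\qquad\gamma_k=c_1n_k^{-1/2}r_k^{-\beta'},$$

$$m_k(u)=u+\sum_{i\le k}r_i^{\beta'}\cos(2\pi u/r_i).$$

Here $c_1$ is a small absolute constant. We take $p_1$ large, $p_{k+1}\ge3p_k$, and $p_k$ larger than the supremum norms of the first $H$ derivatives of $m_{k-1}$. By (B.6), $\sum_k\gamma_k<\infty$. Within stage $k$ we drop the subscript from $p,r,q,n,\gamma$.

For each of the $2^q$ intervals $D$ remaining at level $q$, let $x_D$ be its left endpoint. Let $\varphi_D$ be the $C^1$ piecewise cubic function that equals one on $D$ and falls to zero over a distance $2^{-q}q^{-2}/3$ on each side. These functions have disjoint supports.

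Let $2\omega$ be a $\mathrm{Binomial}(H,1/2)$ variable. Write $E_+$ and $E_-$ for expectation given that it is even or odd. Then

$$(E_+-E_-)f(\omega)=2^{1-H}\sum_{i=0}^H(-1)^i\binom Hif(i/2). \tag{B.7}$$

This is a finite difference of order $H$. Its norm is at most $C\sup\|f^{(H)}\|$, also for Hilbert-valued $f$. In particular $E_+\omega=E_-\omega$. On the other hand, $\cos(2\pi\omega+t)=\pm\cos t$ under $E_\pm$.

Put $f_0=2G$. At stage $k$, draw a fair sign $S_k$, select each $D$ independently with probability $\gamma$, and draw independent $\omega_D$ from the law with sign $S_k$. Set

$$f_k=f_{k-1}+r\sum_{D\text{ selected}}\big\{\omega_D-\operatorname{frac}(f_{k-1}(x_D)/r)\big\}\varphi_D.$$

Our prior is the law of $\theta=(g_1,g_2,m)=(\lim f_k,\ G,\ \lim m_k)$.

We prove four claims:

(i) almost every $\theta$ satisfies (A1)–(A4), with uniformly bounded Hölder norms;

(ii) for some fixed cosine coefficient, $\int h_\theta1_{\mathcal C\times\mathcal C}\ne0$ with positive prior probability;

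(iii) $n_k$ observations do not determine $S_k$, even given the earlier stages;

(iv) an efficient estimator would determine $S_k$, contradicting (iii).

Here $1_{\mathcal C\times\mathcal C}$ is a function of $(x_1,x_2)$.

**Proof of (i).** We have

$$\|f_k-f_{k-1}\|_{C^\alpha}\le Cr^{1-\alpha/\alpha'}q^{2\alpha},\qquad\|m_k-m_{k-1}\|_{C^\beta}\le Cr^{\beta'-\beta}.$$

Both series have small sums when $p_1$ is large. This gives (A2) with uniform bounds. Conditions (A1) and (A3) are immediate. For (A4), split the square into three parts.

If $x_2\notin\mathcal C$, then $G'(x_2)>0$, so this part contributes an absolutely continuous law.

Suppose that $x_2\in\mathcal C$ and $x_1$ lies in a gap. The late stages affect that gap only near its endpoints. Locally, $g_1$ is thus a nonconstant sinusoid plus a piecewise cubic. So $g_1'\ne0$ almost everywhere in the gap, and this part is absolutely continuous too.

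On $\mathcal C\times\mathcal C$, the variable $2G(X_1)+G(X_2)$ has independent uniform digits in base four, so it is uniform on $[0,1]$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\theta$, almost every $x_1\in\mathcal C$ is selected only finitely often. Each increment $f_k-f_{k-1}$ takes finitely many values on $\mathcal C$. Hence on this part $U$ is a uniform variable plus a countably valued variable, and such a sum has a density.

**Proof of (ii).** Let $T(a,b)$ be the orthogonal projection of $1_{\mathcal C\times\mathcal C}$ onto $T\mathcal H$. For the coefficient indexed by $(j,l)$, equation (3.2) gives

$$\int h_\theta1_{\mathcal C\times\mathcal C}=\int_0^1a_j(x)\cos(\pi lx)\,dx.$$

The $a_j$ are centred and there are countably many pairs $(j,l)$. It therefore suffices to show that $a\ne0$ for almost every $\theta$.

Suppose that $a=0$. Then $b(U)=P(X_1,X_2\in\mathcal C\,|\,U)\ge0$. The function $m'(U)1(X_1\notin\mathcal C)$ belongs to $T\mathcal H$, because the constraints can be met by moving a term $m'(U)(c+\lambda U)$ into the link part. Orthogonality gives

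$$E\{m'(U)b(U)1(X_1\notin\mathcal C)\}=0.$$

For $u$ in the interior of $I$, the set of $x_1$ for which $u-g_1(x_1)$ is interior to the range of $G$ is open and nonempty. It meets the complement of $\mathcal C$ in a set of positive measure. Also, the law of $G(X_2)$ dominates a multiple of Lebesgue measure on its range. So the law of $U$ on $\{X_1\notin\mathcal C\}$ has an almost everywhere positive density on $I$.

It follows that $b=0$ almost everywhere. By (A4), this contradicts $Eb(U)=|\mathcal C|^2>0$. From now on we fix a coefficient $\tau$ as in (ii).

**Proof of (iii).** Let $\mathcal F_k$ be generated by the stages before $k$, and put $\mu_k=m_k(f_k(x_1)+G(x_2))$. Since $\|\mu-\mu_k\|_\infty\le Cr^3=o(1/n)$, omitting the later stages changes the law of the data by $o(1)$ in total variation.

Condition on $\mathcal F_k$ and on the covariates. Let $N_D$ count the observations with $X_{i1}\in\operatorname{supp}\varphi_D$. With probability tending to one, $N_D\le Cn2^{-q}$ for all $D$. Given $S_k$, these groups of responses are independent, and the other responses do not depend on $S_k$.

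Selecting $D$ shifts the mean vector of its group by $v(\omega)=v_0(\omega)+v_1(\omega)$. Here $v_0$ comes from $m_{k-1}$, and $v_1$ comes from $m_k-m_{k-1}$. Put $\lambda=p(n2^{-q})^{1/2}r$, which tends to zero by (B.6). For $0\le\omega\le H/2$,

$$|v_1|\le2N_D^{1/2}r^{\beta'},\qquad|v_0|\le C\lambda,\qquad|v_0^{(i)}|\le C\lambda^i\quad(1\le i\le H).$$

Let $L(v)$ be the likelihood ratio of the shift $v$ against the unselected group. Under the latter law, $E\{L(v)L(v')\}=e^{v\cdot v'}$. Hence $L$ is Lipschitz into $L_2$ on $|v|\le1$, with an absolute constant. By the chain rule,

$$\Big\|\frac{d^H}{d\omega^H}L(v_0(\omega))\Big\|^2=\partial_\omega^H\partial_{\omega'}^He^{v_0(\omega)\cdot v_0(\omega')}\Big|_{\omega'=\omega}\le C\lambda^{2H}.$$

The two densities of the group, relative to the unselected law, are $1-\gamma+\gamma E_\pm L(v(\omega))\ge1/2$. By (B.7), their squared Hellinger distance is at most

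$$\gamma^2(C_0N_Dr^{2\beta'}+C\lambda^{2H}),$$

where $C_0$ is absolute. The sum over the groups is at most $C_0c_1^2+C2^q\lambda^{2H}$, and the last term tends to zero by (B.6).

Take $c_1$ small. Then, for large $k$, the laws of the data given $(\mathcal F_k,S_k=1)$ and given $(\mathcal F_k,S_k=-1)$ are within $1/2$ in total variation. Any guess of $S_k$ based on $\mathcal F_k$ and the data is therefore wrong with probability at least $1/4$, conditionally on $\mathcal F_k$.

**Proof of (iv).** Write $E(\mu_k|\mathcal F_k,S_k)=\bar\mu_k+S_k\Delta_k$, with $\bar\mu_k$ and $\Delta_k$ measurable with respect to $\mathcal F_k$.

By (B.7), the contribution of $m_{k-1}$ to $\sqrt n\Delta_k$ is $O(pr^{H-\beta'})=o(1)$. The contribution of the last cosine term is bounded by $c_1$. On $D$ the earlier increments are constant, so $f_{k-1}$ oscillates by $O(4^{-q})=o(r)$. Therefore, uniformly for $x_1\in\bigcup D$,

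$$\sqrt n\Delta_k(\mathbf x)=c_1\cos\{2\pi4^pG(x_2)\}+o(1).$$

The function $\Delta_k$ vanishes off the supports of the $\varphi_D$. Their union exceeds $\mathcal C$ by a set whose measure tends to zero.

On the gaps, $\cos(2\pi4^pG)$ tends weakly to zero, by the Riemann–Lebesgue lemma. On $\mathcal C$ it depends only on the digits after the $p$th, so it tends weakly to its mean

$$c_2=\operatorname{Re}\prod_{i\ge1}\frac{1+\exp(2\pi\sqrt{-1}\,4^{-i})}2=\frac12\prod_{i\ge1}\cos(\pi4^{-i})>0.$$

Thus $\sqrt n\Delta_k$ is uniformly bounded, and

$$\sqrt n\Delta_k\rightharpoonup c_1c_21_{\mathcal C\times\mathcal C}\quad\text{in }L_2. \tag{B.8}$$

For any $\mathcal F_k$-measurable $f\in L_2$, independence over the intervals $D$ gives

$$\operatorname{Var}\Big(\int f\mu_k\,\Big|\,\mathcal F_k,S_k\Big)\le Cr^22^{-q}\|f\|_2^2=o(1/n)\|f\|_2^2. \tag{B.9}$$

The same bound holds with $f_k$ in place of $\mu_k$. The conditional mean of $f_k$ does not depend on $S_k$, and $\|f_k-f_{k-1}\|_2^2=O(r^2)=o(n^{-1/2})$. The standardized coefficient is a smooth function of linear functionals of $g_1$ and of $\int g_1^2$. Consequently there is an $\mathcal F_k$-measurable $\bar\tau_k$ with

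$$\tau(\theta)=\bar\tau_k+o_P(n^{-1/2}).$$

From here on, probabilities refer jointly to the prior and the data.

The map $\theta\mapsto h_\theta\in L_2$ is measurable, being a limit of solutions of (3.2) on finite-dimensional subspaces built from polynomials. The $\sigma$-fields $\mathcal F_k$ together determine $\theta$. So there are $\mathcal F_k$-measurable $h_k$ and centred $\chi_k$ that converge to $h_\theta$ and $\chi_\theta$ in $L_2$, in probability.

Suppose that $\tau_n$ is efficient at almost every $\theta$. By dominated convergence, (3.3) holds under the joint law. At $n=n_k$, define

$$W_k=\sqrt n(\tau_n-\bar\tau_k)-n^{-1/2}\sum_{i=1}^n\big[h_k(\mathbf X_i)\{Y_i-\bar\mu_k(\mathbf X_i)\}+\chi_k(\mathbf X_i)\big].$$

This is a function of $\mathcal F_k$ and the data. Since $\|\mu-\bar\mu_k\|_\infty\to0$, equation (3.3) and Chebyshev's inequality give

$$W_k=-\sqrt n\int h_k(\mu_k-\bar\mu_k)+o_P(1).$$

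By (B.8) and (B.9),

$$W_k=-S_kV_k+o_P(1),\qquad V_k=c_1c_2\int h_k1_{\mathcal C\times\mathcal C}.$$

By (ii), there is a $t>0$ such that the event $\{|V_k|>t\}\in\mathcal F_k$ has probability bounded away from zero for large $k$. The probability that this event occurs and the guess $-\operatorname{sign}(W_kV_k)$ differs from $S_k$ tends to zero. By (iii), that probability is at least $P(|V_k|>t)/4$. This contradiction proves Theorem 3. ∎
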